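# Bipartite Correlation Clustering – How Many Clusters Does Rank $r$ Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Bipartite Correlation Clustering* (BCC), the edges of a complete bipartite graph carry signed weights, and the goal is a partition of the vertices that maximizes the weight of *agreements*. Asteris, Kyrillidis, Papailiopoulos and Dimakis obtain a $(1-\delta)$-approximation through two separate reductions: they lower the rank of the weight matrix, and they allow only $O(1/\delta)$ clusters. We ask how the rank affects the number of clusters.

For real weight matrices of fixed rank $r\ge3$, we show that $\Theta(\delta^{-(1-2/r)})$ clusters are necessary and sufficient. For rank two the answer is $\Theta(\log(1/\delta))$. This gives an approximation scheme whose dependence on the accuracy is $2^{\tilde O(\delta^{-(1-2/r)})}$. For $r\geq4$, under the Exponential Time Hypothesis, no smaller exponent is possible at rank $r+1$.

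We also show that exact BCC is solvable in polynomial time at rank two and is strongly NP-hard at rank three.

## 1 Introduction

Correlation Clustering [2] partitions objects using pairwise evidence of similarity and dissimilarity, and lets the data determine the number of clusters. In its bipartite version, BCC, the evidence is a matrix $\mathbf B\in\mathbb R^{m\times n}$ with row set $U$ and column set $V$. A clustering $\mathcal C$ of $U\cup V$ *agrees* with a positive entry if it keeps that row and column together, and with a negative entry if it separates them. The objective is to maximize $\mathrm{Agree}(\mathcal C)$, the total absolute weight of the agreements.

Asteris et al. [1] gave an efficient approximation scheme for $\pm1$ matrices. They show that $k=O(1/\delta)$ clusters suffice, replace $\mathbf B$ by a real matrix of rank $r$, and search a space of dimension $rk$. Their bound on $k$ makes no use of $r$.

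One might expect low rank to bound the number of clusters outright. It does for $\pm1$ matrices, which have at most $2^r$ distinct rows, and for non-bipartite instances with positive semidefinite weights [17]. Neither case covers the real matrices on which the search of [1] operates. We therefore define $K_r(\delta)$ as the least $k$ such that every real matrix of rank at most $r$ has a $(1-\delta)$-approximate clustering with at most $k$ clusters. Throughout, $r$ is fixed, implied constants may depend on it, and $\tilde O$ hides polylogarithmic factors.

**Our contributions**

1. *Number of clusters.* We determine $K_r(\delta)$ up to a constant factor for every $r$ (Theorem 1). It is unbounded from rank two on, and always $o(1/\delta)$. The upper bound comes from a decay law for the values of the clusters in an optimal solution.
2. *Approximation.* We obtain a scheme that is subexponential in $1/\delta$, with exponent $1-2/r$ (Theorem 2). For $r\ge5$, the Exponential Time Hypothesis (ETH) excludes every exponent below $1-2/(r-1)$ (Theorem 3).
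3. *Exact solution.* BCC is polynomial up to rank two and strongly NP-hard from rank three on (Theorem 4).

### 1.1 Related work

The $O(1/\delta)$ bound appears in [2] for complete graphs and in [1] for complete bipartite graphs. Randomly merging clusters proves it for arbitrary weights; see [8, Lemma 5.2]. We know of no earlier bound for BCC that improves with the rank.

The closest work is that of Veldt, Wirth and Gleich [17]. They show that positive semidefinite weights of rank $r$ need only $r+1$ clusters, and deduce a polynomial algorithm. They also prove NP-hardness with one negative eigenvalue, by a reduction from Partition. Neither result applies to BCC: its symmetric weight matrix is indefinite, and their hard instances are not bipartite.

When both the rank and the number of clusters are fixed, BCC is a convex vector partition problem and is polynomial [10]; see also [15]. Without a rank bound, the objective has been studied as mining disjoint submatrices of maximum sum [4]. Table 1 summarizes the results.

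Our Lemma 2 is a bipartite analogue of the optimality conditions in [17]. Our packing argument uses Minty's parametrization of monotone sets [13], and is modeled on the bounds of Dudley [7] and Bronshtein and Ivanov [5] for approximating convex bodies. The search in Algorithm 1 is that of [1].

| Ref. | Weights | Clusters | Dependence of time on $\delta$ | Exact problem |
|---|---|---|---|---|
| [1] | $\pm1$ | $O(\delta^{-1})$ | $2^{\tilde O(\delta^{-3})}$ | NP-hard |
| [17] | rank $r$, semidefinite, non-bipartite | $\le r+1$ | none | polynomial |
| Ours | rank $2$ | $\Theta(\log(1/\delta))$ | none | polynomial |
| Ours | rank $r\ge3$ | $\Theta(\delta^{-(1-2/r)})$ | $2^{\tilde O(\delta^{-(1-2/r)})}$ | strongly NP-hard |

*Table 1: Clusters and time needed for a $(1-\delta)$-approximation.*

## 2 Low-Rank BCC as Vector Partitioning

Let $W=\sum_{u,v}|B_{uv}|>0$, and let $W^-$ be the contribution of the negative entries to $W$. The *value* $\mathrm{val}(\mathcal C)$ is the sum of the entries whose row and column share a cluster. Write $\mathcal C_\star$ for an optimal clustering. As in [1],
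$$\mathrm{Agree}(\mathcal C)=\mathrm{val}(\mathcal C)+W^-,\qquad W/2\le \mathrm{Agree}(\mathcal C_\star)\le W. \tag{1}$$
The lower bound is attained or exceeded by one of the clusterings $\{U\cup V\}$ and $\{U,V\}$.

**Lemma 1.** *If $\mathbf B$ has rank at most $r$, then $O(mn)$ arithmetic operations suffice to find $a_u,b_v\in\mathbb R^r$ with $B_{uv}=\langle a_u,b_v\rangle$, $\sum_u\|a_u\|\le2^rW$ and $\sum_v\|b_v\|\le r$.*

*Proof.* Let $R_u$ and $C_v$ be the $\ell_1$ norms of the rows and columns. Since $\sum|B_{uv}|=\sum R_uC_v/W$, some entry has $|B_{uv}|\ge R_uC_v/W>0$. The rank-one matrix $\mathbf B_{\cdot v}\mathbf B_{u\cdot}/B_{uv}$ then has entrywise $\ell_1$ norm at most $W$. Subtracting it is a step of Gaussian elimination, which lowers the rank by one and at most doubles the norm.

Repeating gives $\mathbf B=\sum_sf_sg_s^\top$ with at most $r$ terms, $\|g_s\|_1=1$ and $\sum_s\|f_s\|_1\le2^rW$. Set $a_u=(f_s(u))_s$ and $b_v=(g_s(v))_s$, padded with zeros. ∎

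In all upper bounds we scale $\mathbf B$ so that $W=1$. Both sums in Lemma 1 are then at most $\mu=2^r$.

Encode a clustering by labels in $\{0,1,\dots,m+n\}$, where label $0$ means that the vertex is left alone. For $i\ge1$, let $S_i\subseteq U$ and $T_i\subseteq V$ be the vertices with label $i$, and put
$$p_i=\sum_{u\in S_i}a_u,\qquad q_i=\sum_{v\in T_i}b_v,\qquad M_{ij}=\langle p_i,q_j\rangle .$$
Set $p_0=q_0=0$. The value of the clustering is $\sum_iM_{ii}$. Fix an optimal labeling with the smallest sum of labels, and call the nonzero labels that it uses *active*.

**Lemma 2.** *Each $u$ has the smallest label $i$ maximizing $\langle a_u,q_i\rangle$, and each $v$ has the smallest label $i$ maximizing $\langle p_i,b_v\rangle$. For distinct active $i,j$,*
$$M_{ii}>0,\qquad M_{ij}\le\min(M_{ii},M_{jj}),\qquad M_{ij}+M_{ji}\le0. \tag{2}$$

*Proof.* Relabeling $u$ changes no $q_i$, and relabeling $v$ changes no $p_i$. This proves the first claim. Comparing with label $0$ and with the other active labels, and summing over a cluster's rows or columns, gives the first two inequalities. Merging clusters $i$ and $j$ changes the value by $M_{ij}+M_{ji}$, which gives the third. ∎

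## 3 The Number of Clusters

**Theorem 1.** *(Number of clusters.) We have $K_1(\delta)\le2$ and, as $\delta\to0$,*
$$K_2(\delta)=\Theta\bigl(\log(1/\delta)\bigr),\qquad K_r(\delta)=\Theta\bigl(\delta^{-(1-2/r)}\bigr)\quad\text{for } r\ge3.$$

For $r=1$, clustering by the signs of $a_u$ and $b_v$ agrees with every entry. The other upper bounds rest on the following decay law, proved in Sec. 3.1.

**Lemma 3.** *Let $W=1$ and $0<\lambda\le1/2$. The number $N(\lambda)$ of active labels with $M_{ii}\ge\lambda$ is $O(\log(1/\lambda))$ if $r=2$, and $O\bigl(\lambda^{-(r-2)/(2r-2)}\bigr)$ if $r\ge3$.*

**Upper bounds.** Keep the clusters of value at least $\lambda$. Put the remaining rows in one cluster and the remaining columns in another. This uses at most $N(\lambda)+2$ clusters and loses at most
$$\sum_{t\ge0}2^{-t}\lambda\, N(2^{-t-1}\lambda).$$
The sum is $O(\lambda^{r/(2r-2)})$ for $r\ge3$ and $O(\lambda\log(1/\lambda))$ for $r=2$. Given $\epsilon\le1/2$, take $\lambda=c\,\epsilon^{(2r-2)/r}$ or $\lambda=c\,\epsilon^2$, respectively, with $c$ a small constant. We obtain a clustering $\mathcal C$ with
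$$\mathrm{val}(\mathcal C)\ge\mathrm{val}(\mathcal C_\star)-\epsilon W \tag{3}$$
and at most $k_r(\epsilon)$ clusters, where $k_2(\epsilon)=O(\log(1/\epsilon))$ and $k_r(\epsilon)=O(\epsilon^{-(1-2/r)})$ for $r\ge3$. By (1), $\epsilon=\delta/2$ suffices.

**Lower bound for $r\ge3$.** Index both rows and columns by $\{1,\dots,L\}^{r-2}$, so that $n=L^{r-2}$, and let
$$B_{xy}=1-2\|x-y\|^2 .$$
Expanding the square shows that the rank is at most $r$. Pairing each row with its own column has value $n$. Off-diagonal entries are at most $-1$, so a cluster containing $t$ diagonal entries has value at most $t-t(t-1)\le1$.

Hence any clustering with at most $n/2$ clusters loses at least $n/2$. Since $W=O(n^2L^2)=O(nL^r)$, this loss exceeds $\delta W$ for $L=\lfloor c\,\delta^{-1/r}\rfloor$. By (1), $K_r(\delta)>n/2=\Omega(\delta^{-(1-2/r)})$.

**Lower bound for $r=2$.** For $u,v\in\{1,\dots,n\}$, let
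$$B_{uv}=2\cdot4^{u-v}-16^{u-v}.$$
The diagonal pairing again has value $n$. For a cluster with nonempty sides $S,T$, put $x=4^{\max S-\min T}$. Summing two geometric series bounds its value by $2(4/3)^2x-x^2<4$. So at most $n/8$ clusters lose at least $n/2$. Since $W=O(16^n)$, we may take $n=\Omega(\log(1/\delta))$. This proves Theorem 1. ∎

The theorem also sharpens the $O(1/\epsilon)$ bound of [1] for $\pm1$ matrices that are close to low rank.

**Corollary 1.** *Let $\mathbf B\in\{\pm1\}^{m\times n}$, $r\ge3$ and $0<\epsilon\le1/2$. Some clustering with $O(\epsilon^{-(1-2/r)})$ clusters is within $\epsilon mn+2\sigma_{r+1}(\mathbf B)\sqrt{mn}$ agreements of the optimum.*

*Proof.* The rank-$r$ truncated SVD $\widetilde{\mathbf B}$ has entrywise $\ell_1$ norm at most $\sqrt{mn}\,\|\widetilde{\mathbf B}\|_{\mathrm F}\le mn$. Apply (3) to it. For a clustering with assignment matrices $\mathbf X,\mathbf Y$, the two values differ by $|\mathrm{Tr}(\mathbf X^\top(\mathbf B-\widetilde{\mathbf B})\mathbf Y)|\le\sigma_{r+1}(\mathbf B)\sqrt{mn}$. ∎

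### 3.1 Proof of Lemma 3

**The case $r\ge3$.** For integer powers of two $\alpha,\beta$, let $I(\alpha,\beta)$ be the set of labels with $M_{ii}\ge\lambda$, $\|p_i\|\in(\alpha/2,\alpha]$ and $\|q_i\|\in(\beta/2,\beta]$. We claim that
$$|I(\alpha,\beta)|=O\bigl((\alpha\beta/\lambda)^{(r-2)/2}\bigr). \tag{4}$$
Suppose the set is nonempty. Divide its vectors $p_i$ by $\alpha$ and its vectors $q_i$ by $\beta$, which preserves (2). All norms now lie in $(1/2,1]$, and $M_{ii}\ge\eta$, where $\eta=\lambda/(\alpha\beta)\le1$.

Associate with each label the parallelogram
$$Z_i=\{sp_i+tq_i:\ s,t\in[1,3/2]\},$$
which lies in the ball of radius $3$. We show that these parallelograms are well separated. Take $i\ne j$, named so that $M_{ji}\le0$. Using $\|x+y\|^2\ge4\langle x,y\rangle$ and then (2),
$$\begin{aligned}
\|(sp_i-s'p_j)+(tq_i-t'q_j)\|^2&\ge4\,(stM_{ii}+s't'M_{jj}-st'M_{ij}-s'tM_{ji})\\
&\ge4\,(s+t'-st')\min(M_{ii},M_{jj})\\
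&\ge3\min(M_{ii},M_{jj}),
\end{aligned}$$
because $s+t'-st'=1-(s-1)(t'-1)\ge3/4$.

In particular, only $O(1)$ labels have $M_{ii}\ge1/8$. For every other label, $Z_i$ has area
$$\tfrac14\sqrt{\|p_i\|^2\|q_i\|^2-M_{ii}^2}\ \ge\ \tfrac1{20}.$$
Thicken $Z_i$ by a ball of radius $\sqrt\eta/2$ in the $r-2$ dimensions orthogonal to it. The resulting sets are disjoint, lie in the ball of radius $4$, and have volume $\Omega(\eta^{(r-2)/2})$ each. This proves (4).

Return to the original scale, and let $\tau>0$. Since $\sum\|p_i\|\le\mu$ and $\sum\|q_i\|\le\mu$, at most $2\mu/\tau$ labels have a vector longer than $\tau$. For the others, sum (4) over $\alpha,\beta\le2\tau$. Both series are geometric, so
$$N(\lambda)=O\bigl(\tau^{-1}+(\tau^2/\lambda)^{(r-2)/2}\bigr).$$
Choose $\tau=\lambda^{(r-2)/(2r-2)}$.

**The case $r=2$.** Let $\theta_i$ be the polar angle of $p_i$. Since $M_{ii}>0$, the angle of $q_i$ is $\theta_i\pm(\pi/2-\omega_i)$ for some $\omega_i\in(0,\pi/2]$. Split the labels with $M_{ii}\ge\lambda$ into $16$ classes, according to the sign and to the eighth of the circle containing $\theta_i$.

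Consider one class, reflected if necessary so that its sign is $+$, and sort it by $\theta_i$. If $i$ immediately follows $j$, then $\Delta=\theta_i-\theta_j\in[0,\pi/4]$, and
$$M_{ij}=\|p_i\|\|q_j\|\sin(\omega_j+\Delta)>0,\qquad M_{ji}=\|p_j\|\|q_i\|\sin(\omega_i-\Delta).$$
By (2), $M_{ji}<0$, so $\omega_i<\Delta\le\pi/4$. Unless $j$ is first in the class, we also have $\omega_j<\pi/4$, and then
$$\sin^2(\omega_j+\Delta)\ge4\sin\omega_j\cos\Delta\cos\omega_j\sin\Delta\ge2\sin\omega_j\sin\omega_i .$$
The inequality $M_{ij}^2\le M_{ii}M_{jj}$, which follows from (2), now gives
$$\|p_i\|/\|q_i\|\le\tfrac12\,\|p_j\|/\|q_j\| .$$
All the norms lie in $[\lambda/\mu,\mu]$, so the ratio can halve only $O(\log(1/\lambda))$ times. ∎

## 4 A Subexponential Approximation Scheme

> **Algorithm 1: Rank-$r$ BCC**
>
> **Input:** $\mathbf B$ of rank at most $r$, accuracy $\delta\in(0,1/2]$.
>
> 1. Scale to $W=1$ and factor $\mathbf B$ by Lemma 1. Set $k=k_r(\delta/4)$ and $\epsilon=\delta/(8\mu)$.
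> 2. For each $k$-tuple $(c_1,\dots,c_k)$ from an $\epsilon$-net of the ball of radius $\mu$ in $\mathbb R^r$:
>    - assign each $u$ to a cluster $i$ maximizing $\langle a_u,c_i\rangle$, and let $p_i'$ be the resulting sums;
>    - assign each $v$ to a cluster $i$ maximizing $\langle p'_i,b_v\rangle$.
> 3. Return the best clustering found.

**Theorem 2.** *(Approximation scheme.) For $r\ge3$, Algorithm 1 computes a $(1-\delta)$-approximation using*
$$2^{O(\delta^{-(1-2/r)}\log(1/\delta))}\,(m+n)+O(mn)$$
*arithmetic operations.*

*Proof.* Let $p_i,q_i$ be the sums for a $k$-clustering that loses at most $\delta/4$, as given by (3). Some tuple has $\|c_i-q_i\|\le\epsilon$ for all $i$. The clustering computed from it has value at least
$$\sum_i\langle p_i',q_i\rangle\ge\sum_i\langle p_i',c_i\rangle-\epsilon\mu\ge\sum_i\langle p_i,c_i\rangle-\epsilon\mu\ge\sum_i\langle p_i,q_i\rangle-2\epsilon\mu .$$
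The total loss is at most $\delta/2$, and (1) gives the guarantee. There are $(1/\delta)^{O(k)}$ tuples, each costing $O(k(m+n))$ operations. ∎

The exponent is within $O(r^{-2})$ of the best possible.

**Theorem 3.** *(Lower bound.) Assume ETH, and let $r\ge5$ and $\gamma<1-2/(r-1)$. No algorithm computes a $(1-\delta)$-approximation for all $\delta$ and all rational matrices of rank at most $r$ in time $2^{O(\delta^{-\gamma})}$ times a polynomial in the input size.*

The proof is in Appendix A.

## 5 Exact Solution

**Theorem 4.** *(Dichotomy.) BCC can be solved with $O(m^3n^3)$ arithmetic operations if $\mathbf B$ has rank at most two. It is NP-hard for matrices of rank at most three with polynomially bounded integer entries.*

In particular, rank three admits no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. We prove the first statement here and the second in Appendix B.

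Set aside the vertices whose vector is zero, and order $U$ and $V$ cyclically by the angles of $a_u$ and $b_v$. For an active label $i$, consider the vectors $x$ for which $i$ is the smallest label maximizing $\langle x,q_i\rangle$. They form a convex cone inside an open half-plane. These cones are disjoint. By Lemma 2, the $i$th cone contains $p_i$, and it contains $a_u$ exactly when $u\in S_i$.

Thus the sets $S_i$ are cyclic intervals, ordered like the vectors $p_i$. Likewise, the sets $T_i$ are cyclic intervals, ordered like the vectors $q_i$.

These two cyclic orders coincide. To see this, pair each real representative $\theta$ of the angle of $p_i$ with the representative $\phi$ of the angle of $q_i$ satisfying $|\theta-\phi|<\pi/2$. Suppose that a pair $(\theta,\phi)$ for $i$ and a pair $(\theta',\phi')$ for $j$ have $\theta<\theta'$ and $\phi\ge\phi'$. Then $i\ne j$, and both $\theta-\phi'$ and $\theta'-\phi$ lie in
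$$[\theta-\phi,\ \theta'-\phi']\subset(-\pi/2,\pi/2).$$
Hence $M_{ij}>0$ and $M_{ji}>0$, contradicting (2).

Now try all $mn$ ways to cut the two cyclic orders into linear ones. For one of them, the optimal clusters are pairs of intervals occurring in the same order on both sides. The best clustering of that form is computed by
$$D(s,t)=\max\Bigl\{D(s-1,t),\ D(s,t-1),\ \max_{s'<s,\ t'<t}\Bigl[D(s',t')+\sum_{s'<u\le s}\ \sum_{t'<v\le t}B_{uv}\Bigr]\Bigr\},$$
with $D(0,\cdot)=D(\cdot,0)=0$. With prefix sums, each table takes $O(m^2n^2)$ operations. ∎

## 6 Conclusions

We determined, up to constants depending on the rank, how many clusters a low-rank BCC instance needs. We also located the boundary of exact tractability between ranks two and three.

The optimal exponent of $1/\delta$ in the running time remains open. For $r\ge5$ it lies between $1-2/(r-1)$ and $1-2/r$ under ETH. For ranks three and four we have given no explicit lower bound on it.

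## References

1. M. Asteris, A. Kyrillidis, D. Papailiopoulos, A. G. Dimakis. Bipartite correlation clustering: maximizing agreements. *AISTATS*, 2016. arXiv:1603.02782.
2. N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning* 56, 2004.
3. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
4. V. Branders, G. Derval, P. Schaus, P. Dupont. Mining a maximum weighted set of disjoint submatrices. *Discovery Science*, 2019.
5. E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.
6. I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.
7. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
8. D. García-Soriano, A. Miyauchi. Hermite brings a laptop: analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453, 2026.
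9. M. R. Garey, D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.* 32, 1977.
10. F. K. Hwang, S. Onn, U. G. Rothblum. A polynomial time algorithm for shaped partition problems. *SIAM J. Optim.* 10, 1999.
11. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
12. V. V. Lozin. On maximum induced matchings in bipartite graphs. *Inform. Process. Lett.* 81, 2002.
13. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
14. C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.
15. A. P. Punnen, P. Sripratak, D. Karapetyan. The bipartite unconstrained 0-1 quadratic programming problem: polynomially solvable cases. arXiv:1212.3736, 2012.
16. R. Tamassia, I. G. Tollis. Planar grid embedding in linear time. *IEEE Trans. Circuits Syst.* 36, 1989.
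17. N. Veldt, A. Wirth, D. F. Gleich. Correlation clustering with low-rank matrices. *WWW*, 2017. arXiv:1611.07305.

## A Proof of Theorem 3

Let $\alpha(G)$ denote the independence number of a graph, and $\nu(G)$ the size of its largest induced matching. The following standard fact combines sparsification [11], PCPs of quasi-linear size [6], and the linear-size reductions of [14].

**Fact 1.** *There are constants $\Delta,\epsilon_0>0$ such that, under ETH, for no $\kappa<1$ can $\alpha(G)$ be estimated within $\epsilon_0N$ in time $2^{O(N^\kappa)}$ on $N$-vertex graphs of maximum degree at most $\Delta$.*

**Lemma 4.** *Let the rows and columns of $\mathbf B$ be the edges and vertices of a simple graph $H$, with $B_{ev}=1$ if $v\in e$ and $B_{ev}\le-2$ otherwise. Then the optimal value is $|E(H)|+\nu(H)$.*

*Proof.* Given an induced matching, cluster each of its edges with both endpoints. Give each unmatched vertex its own cluster, and put each remaining edge with an unmatched endpoint. This proves the lower bound.

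Conversely, a row clustered with a non-incident column contributes at most $0$, so we may isolate all such rows. The rows contributing $2$ then form a matching $M$. Let $c$ count the edges joining two different members of $M$. Each of them contributes $0$, so the value is at most $|E(H)|+|M|-c$. Deleting at most $c$ members of $M$ leaves an induced matching. ∎

It remains to realize such matrices with low rank and small entries.

**Lemma 5.** *Fix $d\ge2$. From a graph $G$ as in Fact 1, one can construct in polynomial time a simple graph $H$ of size $\tilde O(N)$, the number $\nu(H)-\alpha(G)$, and a rational matrix $\mathbf F$ indexed by $E(H)\times V(H)$, such that:*

1. *$F_{ev}=0$ if $v\in e$, and $1\le F_{ev}\le\tilde O(N^{2/d})$ otherwise;*
2. *the rows of $\mathbf F$ and the all-ones vector span at most $d+3$ dimensions.*

To deduce Theorem 3, take $d=r-3$ and $B_{ev}=1-3F_{ev}$. This matrix has rank at most $r$, and $W=\tilde O(N^{2+2/d})$. Choose $\delta$ with $\delta W\le\epsilon_0N$ and $1/\delta=\tilde O(N^{(d+2)/d})$. By (1) and Lemma 4, a $(1-\delta)$-approximation estimates $\alpha(G)$ within $\epsilon_0N$. Since $\gamma<d/(d+2)$, the assumed running time contradicts Fact 1.

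### A.1 Routing

Let $L=2^\ell$, and let $I$ be a finite set of *wires*. A *configuration* is a map $x:I\to\mathbb Q^d$ with coordinates $O(L)$. Two configurations $x,y$ are *linked* if there are *potentials* $\phi,\psi:I\to\mathbb Q$ of magnitude $O(L^2)$ whose *slack*
$$\phi(i)+\psi(i')-\langle x(i),y(i')\rangle$$
is $0$ when $x(i)=x(i')$ or $y(i)=y(i')$, and is at least $1/16$ otherwise. This relation is symmetric.

Suppose that distinct values of $x$ are at distance at least $\rho\ge1/2$. We use two ways to obtain a configuration $y$ linked to $x$.

- **(a)** Move each point by at most $\rho/4$. Use $\phi(i)=\|x(i)\|^2/2$.
- **(b)** Let $y(i)$ be a subgradient at $x(i)$ of a function $f$ for which $f-\|\cdot\|^2/4$ is convex. Use $\phi(i)=f(x(i))$.

In both cases put $\psi(i)=\langle x(i),y(i)\rangle-\phi(i)$. The slack becomes
$$\phi(i)-\phi(i')-\langle x(i)-x(i'),\,y(i')\rangle .$$
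It vanishes when $x(i)=x(i')$ and is always at least $\|x(i)-x(i')\|^2/4$. The required magnitude bounds hold in every use below.

**Lemma 6.** *Any two injective configurations in $\{0,\dots,L-1\}^d$ are joined by a chain of $O(\ell^2)$ links through injective configurations, computable in time polynomial in $L$.*

*Proof.* Add dummy wires to make both configurations bijections, and identify grid points with strings of $d\ell$ bits. By the Beneš construction [3], any permutation of these strings is a product of $2d\ell-1$ efficiently computable permutations, each of which swaps some pairs differing in one fixed bit. It suffices to realize one such permutation with $O(\ell)$ links. We work in two coordinates $(s,t)$ that include this bit, and leave the others unchanged.

First suppose that the bit is the lowest bit of $s$. To swap $(s,t)$ and $(s+1,t)$, raise one point by $1/4$ and lower the other by $1/4$, slide them past each other, and return them to height $t$. Performing all swaps together keeps all points at least $1/2$ apart. Steps of length $1/8$ therefore give $12$ links of type (a).

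For any other bit, use the baker's map
$$(s,t)\mapsto\Bigl(\bigl(2s+(t\bmod2)\bigr)\bmod L,\ \ \lfloor t/2\rfloor+\tfrac L2\,\mathbf 1[s\ge L/2]\Bigr).$$
It permutes the $2\ell$ bit positions in a single cycle. We can thus rotate the desired bit into the lowest position of $s$, swap, and complete the cycle. One application of the map takes $O(1)$ links, as follows.

1. Apply $(s,t)\mapsto(2s,t/2)$. This is a link of type (b) with quadratic $f$.
2. Slide the points at half-integer heights by $(1,0)$ and then by $(0,-1/2)$, using links of type (a). The points now fill the grid in the box $[0,L)\times[0,L/2)$ and in its translate by the offset $o=(L,0)$.
3. Change the offset to $(0,L/2)$. Translating the second box by a vector $w\ge0$ is a link of type (b) whenever $\langle w,o\rangle\ge\langle w,(L,L/2)\rangle$: take $f(x)=\|x\|^2/2+\max(0,\langle w,x-o\rangle)$. The condition holds for every arrow in
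$$(L,0)\to(4L,0)\to(8L,8L)\leftarrow(0,4L)\leftarrow(0,L/2).$$

Since links are symmetric, the proof is complete. ∎

### A.2 Proof of Lemma 5

**The chain.** Create a wire from $v$ to $e$ for each incident vertex–edge pair of $G$. Create one extra wire from each vertex to a destination of its own. Choose a sufficiently large power of two $L=O(N^{1/d})$.

Place the sources at distinct grid points with coordinates divisible by $4\Delta+4$, and let the first configuration map each wire to its source. A link of type (a) spreads the at most $\Delta+1$ wires at each source over distinct grid points. Treat the destinations in the same way, and connect the two injective configurations by Lemma 6.

An injective grid configuration is linked to itself, so we may assume that the chain has an even number of links, at least four. Group them into *steps* $(x,y,x')$ of two links each. Surround each step by the *idle* steps $(x,y,x)$ and $(x',y,x')$, reusing the same potentials, but omit the very first and very last idle steps. Repeat one idle step as needed so that the number $T=O(\ell^2)$ of steps satisfies $2T\equiv1\pmod3$.

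Write the result as $x_0,y_0,x_1,\dots,y_{T-1},x_T$. Only $x_0$ and $x_T$ can fail to be injective. Let $\phi_j^+,\psi_j^+$ be the potentials of $(x_j,y_j)$, and let $\phi_j^-,\psi_j^-$ be those of $(x_j,y_{j-1})$. Set $\phi_0^-=\phi_0^+$ and $\phi_T^+=\phi_T^-$. By construction, every step $t$ satisfies
$$\psi_t^+=\psi_{t+1}^-,\qquad\text{or}\qquad\phi_j^-=\phi_j^+\ \text{ for both } j\in\{t,t+1\}. \tag{5}$$
The first alternative holds for idle steps and the second for the others.

**The graph.** Represent wire $i$ by a path $(i,0),\dots,(i,T)$. Identify endpoints having the same source or the same destination, and keep only the first edge of each extra wire. This defines $H$. It arises from $G$ by attaching a pendant edge to every vertex and replacing each original edge by a path of length $2T$.

With just the pendant edges attached, the induced matching number is $\alpha(G)$. Indeed, an independent set selects pendant edges, and choosing one original endpoint from each edge of an induced matching gives an independent set.

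Replacing an edge $vw$ by a path $v,a,b,c,w$ increases $\nu$ by exactly one (cf. [12]). In one direction, replace a matched $vw$ by $va$ and $cw$. If $vw$ is not matched, one endpoint, say $w$, is uncovered, and we add $bc$. In the other direction, an induced matching uses at most two edges of the path. If it uses two, they are $va$ and $cw$, and we replace them by $vw$. If it uses one, we delete it. If it uses none, we delete the matched edge at $v$, if any.

Therefore $\nu(H)=\alpha(G)+|E(G)|(2T-1)/3$.

**The matrix.** Let $R=CTL^2$ for a large constant $C$. Map vertex $(i,j)$ to $(x,z,h)\in\mathbb R^{d+2}$, where
$$\sigma=\frac{\phi_j^-(i)-\phi_j^+(i)}{2R},\qquad x=x_j(i),\qquad z=j+\sigma,\qquad h=Rj^2+\phi_j^-(i)+R(2j-1)\sigma .$$
Identified endpoints receive the same point. To the edge joining $(i',t)$ and $(i',t+1)$, assign the affine function
$$h-R(2t+1)z+Rt(t+1)-\langle x,y_t(i')\rangle+(t+1-z)\,\psi_t^+(i')+(z-t)\,\psi_{t+1}^-(i').$$
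At vertex $(i,j)$ it equals
$$\begin{aligned}
&R(j-t)(j-t-1)+(t+1-j)\bigl(\phi_j^+(i)+\psi_t^+(i')\bigr)+(j-t)\bigl(\phi_j^-(i)+\psi_{t+1}^-(i')\bigr)\\
&\qquad-\langle x_j(i),y_t(i')\rangle+\sigma\bigl(\psi_{t+1}^-(i')-\psi_t^+(i')\bigr).
\end{aligned}$$
For $j\in\{t,t+1\}$, the last term vanishes by (5), and what remains is the slack of the link $(x_j,y_t)$. It is zero at the endpoints of the edge and at least $1/16$ at the other vertices of these two layers.

For every other $j$, the value is at least $2R-O(TL^2)\ge1$. All values are $O(T^3L^2)=\tilde O(N^{2/d})$. Let $\mathbf F$ be $16$ times the matrix of these values. Its rows are evaluations of affine functions on $\mathbb R^{d+2}$, which form a space of dimension $d+3$ containing the constants. ∎

## B Hardness at Rank Three

**Lemma 7.** *Max-2SAT is NP-hard on instances with variables $z_0,\dots,z_{N-1}$, a parameter $1\le h\le N$, and a list of clauses, possibly repeated, of the forms*
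$$(z_i),\quad(\neg z_i),\quad(z_i\vee z_{i+1}),\quad(z_i\vee\neg z_{i+h}),\quad(z_i\vee\neg z_{i+h+1}).$$

*Proof.* Vertex cover is NP-hard on planar graphs of maximum degree three [9]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with internally disjoint grid paths as edges [16]. Assign the interior of each path to one of its ends. This gives disjoint connected sets $R_v$, with $R_v$ adjacent to $R_w$ for every edge $vw$.

Replace each grid point by a $2\times2$ block. For every edge $vw$ there are now points $(s,t)$ and $(s-1,t+1)$, one in $R_v$ and the other in $R_w$. Let the grid be $\{0,\dots,h-1\}^2$, and put $N=2h^2$. Give $(s,t)$ the index $sh+t(h+1)$; these indices are distinct. Adjacent points have indices differing by $h$ or $h+1$, and the two points chosen for an edge have consecutive indices.

Let $c$ be one more than the number of vertices. Add the following clauses.

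- For adjacent points $i<j$ in the same $R_v$, add $c$ copies of the list $(z_i\vee\neg z_j),(z_i\vee\neg z_j),(\neg z_i),(z_j)$. Three of these four hold if $z_i=z_j$, and two hold otherwise.
- For each edge, add $c$ copies of $(z_i\vee z_{i+1})$ on its chosen points.
- For each vertex $v$, add one clause $(\neg z_i)$ with $i\in R_v$.

Comparison with the all-true assignment shows that an optimal assignment is constant on each $R_v$ and satisfies all edge clauses. It therefore encodes a minimum vertex cover. ∎

**The matrix.** Take an instance of Lemma 7, and let $Q$ be $5N$ plus the number of clauses. By adding unused variables, assume that $Q$ is sufficiently large. Put
$$w=4h+2,\qquad g=Q^4,\qquad\rho=g^{-2},\qquad\epsilon=g^{-5},\qquad\Gamma(x)=g+2wx .$$
A row $(x,\xi;\alpha)$ and a column $(y,\zeta;\beta)$ have the entry
$$\alpha\beta\,\bigl(\xi+\zeta-(x-y)^2\bigr)=\bigl\langle\alpha(\xi-x^2,\,1,\,2x),\ \beta(1,\,\zeta-y^2,\,y)\bigr\rangle,$$
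so the rank is at most three. The $Q$ vertices are as follows.

| Vertex | Row | Column |
|---|---|---|
| anchor pair $\mathsf t_i$ | $(4i,\,1;\,1)$ | $(4i,\,0;\,\rho)$ |
| anchor pair $\mathsf f_i$ | $(4i,\,1+\Gamma(4i);\,\rho)$ | $(4i-w,\,w^2-\Gamma(4i);\,1)$ |
| variable $z_i$ | $(4i,\,\Gamma(4i)/(1-\rho);\,\epsilon)$ | |
| clause $(z_i)$ | | $(4i,\,0;\,\epsilon)$ |
| clause $(\neg z_i)$ | | $(4i-w,\,-2;\,\epsilon)$ |
| clause $(z_i\vee z_{i+1})$ | | $(4i+2,\,4;\,\epsilon)$ |
| clause $(z_i\vee\neg z_{i+h})$ | | $(y,\,\zeta_y;\,\epsilon)$, $y=4i-1$ |
| clause $(z_i\vee\neg z_{i+h+1})$ | | $(y,\,\zeta_y;\,\epsilon)$, $y=4i+1$ |

Here $\zeta_y=\rho(\Gamma(y)+w^2)/(1-\rho)$. All $x,y$ are $O(Q)$, so $\Gamma=g+O(Q^2)$ at all of them.

By expansion, the entries of a row $(x,\xi;1)$ in columns $\mathsf t_j$ and $\mathsf f_j$ are
$$\rho\bigl(\xi-(x-4j)^2\bigr)\qquad\text{and}\qquad\xi-\Gamma(x)-(x-4j)^2. \tag{6}$$
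The entries of a column $(y,\zeta;1)$ in rows $\mathsf t_j$ and $\mathsf f_j$ are
$$\zeta+1-(y-4j)^2\qquad\text{and}\qquad\rho\bigl(\zeta+1+\Gamma(y)+w^2-(y+w-4j)^2\bigr). \tag{7}$$

Write the value of a clustering as $V_0+\epsilon V_1+\epsilon^2V_2$, according to the number of non-anchor endpoints of each entry. Then $|V_1|,|V_2|\le2gQ^2\le g^2$, and $\epsilon g^2=\rho/g$. We show that an optimum maximizes the three terms in order.

**Anchors.** Row $\mathsf t_i$ and column $\mathsf t_j$ have the entry $\rho(1-16(i-j)^2)$, as do row $\mathsf f_i$ and column $\mathsf f_j$. Entries between $\mathsf t$-rows and $\mathsf f$-columns are at most $-1$. Entries between $\mathsf f$-rows and $\mathsf t$-columns contribute at most $2g\rho^2Q^2\le\rho/2$ in total.

Putting each anchor pair in its own cluster gives $V_0=2N\rho$. Any other arrangement splits a pair or merges two pairs, and so loses at least $\rho/2$. The remaining terms can recover at most $4\rho/g$. Every optimum therefore has one cluster for each anchor pair.

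**Variables and clauses.** Given these clusters, each remaining vertex contributes separately to $V_1$. Its contribution is given by (6) or (7), or is $0$ if it joins no anchor.

- Variable $z_i$ has $\xi-\Gamma(4i)=\rho\xi$. It obtains its maximum $\rho\xi$ exactly at $\mathsf t_i$ and $\mathsf f_i$.
- Clause $(z_i)$ obtains $1$ at $\mathsf t_i$, and clause $(z_i\vee z_{i+1})$ obtains $1$ at $\mathsf t_i$ and $\mathsf t_{i+1}$. Both obtain at most $2g\rho$ elsewhere.
- Clause $(\neg z_i)$ obtains a negative amount at every $\mathsf t_j$, and $\rho(\Gamma(y)+w^2-1-16(i-j)^2)$ at $\mathsf f_j$.
- A clause of the last two forms obtains $\zeta_y+1-(y-4j)^2$ at $\mathsf t_j$, and $\zeta_y+\rho(1-(y+w-4j)^2)$ at $\mathsf f_j$. Its maximum $\zeta_y\ge\rho$ is attained at $\mathsf t_i$ and at $\mathsf f_{i+h}$ or $\mathsf f_{i+h+1}$, respectively.

In every case a non-maximal choice loses at least $\rho$ in $V_1$, while $\epsilon V_2$ varies by at most $2\rho/g$. So in an optimum each variable joins $\mathsf t_i$ or $\mathsf f_i$, which we read as true or false, and each clause joins the cluster of one of its literals. All such clusterings have the same, explicitly known, $V_0$ and $V_1$.

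**Satisfied clauses.** In such a clustering, a clause shares its cluster with exactly one variable if its chosen literal is true, and with none otherwise. Each such pair adds $g+O(Q^2)$ to $V_2$. The maximum of $V_2/g$ is therefore the maximum number of satisfiable clauses, up to an error of $O(Q^3/g)<1/2$. The optimal value of the BCC instance thus determines the Max-2SAT optimum.

Finally, multiplying the matrix by $g^{10}(g^2-1)$ makes its entries integers of magnitude polynomial in $Q$. This completes the proof of Theorem 4. ∎
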